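# Shared Objective Rectification with Fresh, Strongly Convex Clients: First Order Fails, Second Order Is Rate-Optimal for Exact Local Solves

Claude

*Autonomous unpublished manuscript*

## Abstract

In HaFedHo, each client adds a broadcast first-order Taylor term to its loss before local training. Its authors attribute the remaining gap to centralized training to this truncation and suggest higher orders. We determine what higher orders can achieve for smooth, strongly convex losses on $\mathbb R^d$ with bounded heterogeneity. In our model, every contact reaches a fresh client with exact gradients and a fixed local solver. The server is arbitrary, but sees only the individual outcomes of local training.

First-order rectification cannot identify the optimum. We prove this for exact local solves when $d\ge3$, and for any fixed number $\lambda\ge3$ of local steps when $d\ge1634$. Second-order rectification with arbitrarily small curvature drives the error to zero in both cases. For exact solves, $d\ge3$ and a fixed curvature budget, the minimax error after $N$ contacts is $\Theta(N^{-1/d})$, with constants independent of $d$. A diagonal quadratic term attains this rate, and no higher order improves it.

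## 1 Introduction

Federated learning [McMahan et al., 2017] trains one model on data that stay with many clients. To save communication, each client performs many optimization steps before it reports. When the data are heterogeneous, these steps carry different clients to different places, and the average report no longer points to the centralized optimum.

One remedy is to change the objective that clients train on. HaFedHo [Lu et al., 2026] adds to each local loss a first-order Taylor model of the other clients' losses, assembled from earlier uploads. It needs no extra gradient query and no long-lived client state, which suits very low participation. Its experiments still show a gap to centralized training. Lu et al. ascribe the gap mainly to the first-order truncation and leave lightweight higher-order rectification as future work.

We ask how far this design can be taken. Our server may broadcast *any* rectifier of a given order and process the uploads in *any* way. Throughout, losses are smooth and strongly convex with bounded heterogeneity, gradients are exact, and each of the $N$ contacts reaches a fresh client.

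Our contributions are as follows:

- **First order cannot close the gap.** We construct two populations of quadratic losses with different optima whose uploads have exactly the same law under every affine rectifier. This holds for exact local solves when $d\ge3$, and for any fixed $\lambda\ge3$ steps of a fixed size when $d\ge1634$ (Theorem 1).
- **Second order closes it.** For any finite number of stable local steps and any positive curvature budget, the minimax error tends to zero (Theorem 2). For exact solves and $d\ge3$, an explicit method with diagonal rectifiers has error $O(N^{-1/d})$ (Theorem 3).
- **Higher orders do not improve that rate.** For exact solves and $d\ge3$, we prove a matching lower bound for all rectifiers of bounded curvature (Theorem 4). For convex rectifiers, fixed $d$ and curvature budget $\mu\ge1$, the minimax error has order $N^{-1/2}+(N\mu^{d-1})^{-1/d}$.

## 2 Preliminaries

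### 2.1 Federated Learning with Shared Rectification

A *population* is a probability distribution $P$ over losses $f:\mathbb R^d\to\mathbb R$. The goal is to find

$$w_P^*=\arg\min_w\Gamma_P(w),\qquad \Gamma_P(w)=\mathbb E_{f\sim P}[f(w)-f(0)].$$

In one *contact*, the server chooses a model $w$ and a rectifier $r$, using all earlier uploads and its own randomness. An independent client $f\sim P$ forms $\varphi=f+r$ and runs

$$x_0=w,\qquad x_{k+1}=x_k-\eta\nabla\varphi(x_k).$$

It uploads

$$x=x_\lambda,\qquad \hat f=\frac1\lambda\sum_{k=0}^{\lambda-1}f(x_k).\tag{1}$$

The parameters $\eta$ and $\lambda$ are fixed. We write $\lambda=\infty$ for an *exact solve*, which uploads $x=\arg\min\varphi$ and $\hat f=f(x)$.

The pair (1) is equivalent to HaFedHo's upload, because its accumulated gradient equals $(w-x_\lambda)/\eta$. A round with $m$ clients counts as $m$ contacts. Section 5 treats finite federations.

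Let $B_\rho$ be the closed ball of radius $\rho$ about the origin, $U_\rho$ the uniform density on it, and $v_d$ the volume of $B_1$.

### 2.2 Data-centralized Training

A centralized learner sees the $N$ sampled losses in full. Under the assumptions of Section 4.3, its minimax distance to $w_P^*$ is $\Theta(N^{-1/2})$ in every dimension. Projected SGD attains this rate from the gradients $\nabla f(w)$ alone. Any slower rate is therefore a cost of observing clients only after they have trained.

## 3 Related Works

**Shared Corrections.** FedAvg uses $r=0$. FedCM [Xu et al., 2021] and HaFedHo use affine rectifiers, and FedProx [Li et al., 2020] uses an isotropic quadratic. Cheng et al. [2024] show that client momentum converges without a heterogeneity bound when the local step size is small enough. We keep the local solver fixed.

**Bias of Local Training.** Pathak and Wainwright [2020] and Charles and Konečný [2021] describe the incorrect fixed points of local methods. Glasgow et al. [2022] and Patel et al. [2024] prove lower bounds for Local SGD. The closest result we know is due to Wang [2026]. For $1$-strongly convex, $\beta$-smooth losses and proximal parameter $\mu$, it gives the worst-case FedProx bias per unit heterogeneity as exactly

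$$\frac{\beta-1}{2\sqrt{\beta(1+\mu)(\beta+\mu)}}.\tag{2}$$

That paper also establishes optimality among fixed spectral filters under a conditioning constraint. These bias results concern prescribed averaging rules. Our lower bounds cover all server rules, and our upper bound removes the bias without exceeding curvature $\mu$.

**Removing the Bias.** SCAFFOLD [Karimireddy et al., 2020] keeps client state. DANE [Shamir et al., 2014] and Mime [Karimireddy et al., 2021] collect gradients at the broadcast point. Mangold et al. [2025] cancel the leading bias term by combining step sizes, assuming bounded third derivatives. We use none of these resources.

**Sources of the Techniques.** Hausman and Newey [2016] prove a related non-identification result for average consumer surplus. The Jacobian in Eq. (3) below is familiar from objective perturbation [Chaudhuri et al., 2011], and its polynomial expansion underlies Steiner formulas for Hessian measures [Colesanti and Hug, 2000]. Our use of a smoothed Poisson equation parallels work on random matching [Ambrosio et al., 2019]. We also use Cayley's determinantal operator [Caracciolo et al., 2013], the Wishart moment generating function, Le Cam's two-point method [Tsybakov, 2009], and the step sizes of Lacoste-Julien et al. [2012].

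## 4 Methodology

### 4.1 Motivation

Let $f$ be $1$-strongly convex and $\beta$-smooth. Suppose that the client solves exactly with

$$r_{y,Q}(x)=-y^\top(x-w)+\tfrac12(x-w)^\top Q(x-w),\qquad Q\succeq0.$$

Its upload satisfies $\nabla f(x)=y-Q(x-w)$. The server thus learns an exact gradient, but at a point that depends on the client.

If $y$ is uniform on a large ball, the density of $x$ near $w$ is proportional to

$$\det\big(\nabla^2f(x)+Q\big).\tag{3}$$

Clients with high curvature are overrepresented there, by a factor that the server does not know. Varying $Q$ cancels this factor.

**Proposition 1.** *Let $s$ be uniform on $\{-1,1\}^d$ and let $Q=\frac\mu2\operatorname{diag}(1+s_1,\dots,1+s_d)$. Let $Q^{(k)}$ be $Q$ with its $k$-th diagonal entry set to zero. For every $d\times d$ matrix $H$,*

$$\mathbb E\Big[\det(H+Q)\prod_js_j\Big]=\Big(\frac\mu2\Big)^d,\qquad \mathbb E\Big[\det(H+Q^{(k)})\prod_{j\ne k}s_j\Big]=\Big(\frac\mu2\Big)^{d-1}H_{kk}.$$

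*Proof.* The determinant is affine in each $Q_{jj}$. Multiplying by $s_j$ and averaging over $s_j$ therefore applies $\frac\mu2\,\partial/\partial Q_{jj}$. This derivative deletes row and column $j$. □

### 4.2 SignRect: The Proposed Method

**A Coarse Gradient.** The first identity gives an unbiased estimate of $\nabla\Gamma_P$ averaged over a ball of radius $R$ around $w$. A small ball has less smoothing bias, but few uploads land in it.

**Refinement through the Laplacian.** The second identity gives unbiased estimates of integrals of $\Delta\Gamma_P$. These reduce the radius from $R$ to $\epsilon$ at a lower cost in variance. Define

$$K(z)=\frac{z}{d\,v_d}\Big(\max\{\|z\|,\epsilon\}^{-d}-R^{-d}\Big)\mathbf 1\{\|z\|\le R\}.$$

As shown in Supplement C,

$$U_\epsilon*\nabla f=U_R*\nabla f+K*\Delta f.\tag{4}$$

Algorithm 1 estimates each term on the right with one contact. Its parameters are

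$$\bar\mu=\max\{1,\mu\},\qquad R=1/\bar\mu,\qquad Y=2\beta+2,\qquad A=\frac{4Y^3}{\min\{1,\mu\}^2},$$

$$\tau=(N\bar\mu^{d-1})^{-1/d},\qquad \epsilon=\min\{R,A\tau\}.$$

**Algorithm 1: SignRect**

Set $w^1=0$ and $T=\lfloor N/2\rfloor$. For $t=1,\dots,T$, with $w=w^t$:

1. Draw $y\in B_Y$, $s\in\{-1,1\}^d$ and $k\in\{1,\dots,d\}$ uniformly and independently.
2. Send $r_{y,Q}$ to one client and $r_{y,Q^{(k)}}$ to another. Receive their minimizers $x$ and $x'$.
3. Compute
$$Z=v_dY^d(2/\mu)^d\Big(\prod_js_j\Big)U_R(x-w)\,\big(y-Q(x-w)\big),$$
$$Z'=d\,v_dY^d(2/\mu)^{d-1}\Big(\prod_{j\ne k}s_j\Big)K(w-x').$$
4. Let $w^{t+1}$ be the projection of $w-\frac2{t+1}(Z+Z')$ onto $B_1$.

Output $w^{T+1}$.

Relative to an affine rectifier, each broadcast needs only $d$ extra bits.

### 4.3 Theoretical Analysis

**Assumption 1 (Curvature).** *Every loss is $1$-strongly convex and has a $\beta$-Lipschitz gradient, where $\beta>1$. If $\lambda<\infty$, then $0<\eta<1/\beta$.*

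**Assumption 2 (Bounded Heterogeneity).** *Every loss satisfies $\|\nabla f(0)\|\le1$.*

The two unit constants fix the scale, and they imply $w_P^*\in B_1$. Assumption 2 replaces the dissimilarity condition of Lu et al. That condition forces every client's gradient to vanish at the optimum, so a single strongly convex client could find the optimum alone. Our results concern clients that disagree at the optimum and do not contradict the theorems of Lu et al.

**Definition 1 (Minimax Error).** *Fix a curvature budget $\mu>0$. A rectifier is admissible if it is convex, $C^2$, and satisfies $\nabla^2r\preceq\mu I$ on $B_1$. It has order $p$ if it is a polynomial of degree at most $p$. Order $\infty$ allows every admissible rectifier. Define*

$$\mathcal E_p(N)=\inf\ \sup_P\ \mathbb E\|\hat w-w_P^*\|.$$

*The infimum is over servers that make $N$ contacts with admissible rectifiers of order $p$ and then output $\hat w$. The supremum is over populations satisfying Assumptions 1 and 2.*

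Some budget is necessary, since unlimited curvature pins the client to $w$ and turns local training into a gradient query. A second-order Taylor model of the global loss, taken with HaFedHo's weight $\mu_0$, has curvature at most $\mu_0\beta$.

**Theorem 1 (First Order Fails).** *Suppose that either*

*(a) $\lambda=\infty$ and $d\ge3$, or*

*(b) $3\le\lambda<\infty$ and $d\ge1634$.*

*There are two populations of quadratic losses, satisfying Assumptions 1 and 2 and having different optima, under which $(x,\hat f)$ has the same law for every $w$ and every affine $r$. Hence $\mathcal E_1(N)\ge c_0>0$ for all $N$, where $c_0$ depends only on $\beta,\eta,\lambda$.*

*Proof.* See Supplement A. □

**Theorem 2 (Second Order Suffices).** *For every $d\ge1$, every finite $\lambda$ and every $\mu>0$, we have $\mathcal E_2(N)\to0$ as $N\to\infty$.*

*Proof.* See Supplement B. □

**Theorem 3 (Rate of SignRect).** *For $\lambda=\infty$ and $d\ge3$, Algorithm 1 gives*

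$$\mathcal E_2(N)\le(\beta+3)A\,\tau+3A^{d/2}N^{-1/2}.$$

*Consequently, $\mathcal E_2(N)\le(\beta+6)A\,N^{-1/d}$.*

*Proof.* See Supplement C. □

**Theorem 4 (Lower Bound for Every Order).** *Let $\lambda=\infty$ and $d\ge3$. There is $c>0$, depending only on $\beta$, with the following properties.*

*(a) $\mathcal E_\infty(N)\ge c\,(\tau+N^{-1/2})$.*

*(b) Allow nonconvex $C^2$ rectifiers with $\|\nabla^2r\|\le\mu$ on $B_1$, provided that the clients' minima are attained and ties are broken by a fixed rule on the set of minimizers. Let clients also upload all derivatives of $f$ at the returned point. Every server still has expected error at least $cN^{-1/d}/\bar\mu$ on some population of $C^\infty$ losses satisfying Assumptions 1 and 2.*

*Proof.* See Supplement D. □

**Analysis:** Take exact solves, $d\ge3$ and any order $2\le p\le\infty$. For fixed $\beta$ and $\mu$,

$$\mathcal E_p(N)=\Theta(N^{-1/d})\quad\text{uniformly in }d\text{ and }p.$$

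A small target error $\varepsilon$ therefore costs $(\Theta(1/\varepsilon))^d$ contacts. For fixed $\beta$ and $d$, uniformly over $\mu\ge1$,

$$\mathcal E_p(N)=\Theta\big(N^{-1/2}+(N\mu^{d-1})^{-1/d}\big).$$

The centralized rate is thus attainable exactly when $\mu\gtrsim N^{(d-2)/(2d-2)}$. For $d=3$ this is $N^{1/4}$, whereas making the FedProx bias (2) equally small requires $\mu\gtrsim N^{1/2}$.

## 5 Consequences for Finite Systems

**Finitely Many Clients.** HaFedHo departs from our protocol only for clients that return, so the next statement applies to it with $p=1$.

**Corollary 1.** *Sample $m$ of $n$ clients uniformly and independently in each round, for $N$ contacts in total. Suppose that a method follows Section 2.1 with admissible rectifiers of order $p$ until some client is sampled twice. On some federation satisfying Assumptions 1 and 2, its expected distance to the optimum is at least*

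$$\mathcal E_p(N)-N^2/n-(1+\beta)/\sqrt n.$$

**Finitely Many Local Steps.** With slightly noisy uploads, logarithmically many local steps already force the slow rate.

**Corollary 2.** *Let $d\ge3$ and $\eta\le1/(\beta+\mu)$. Suppose that every broadcast satisfies $0\preceq\nabla^2r\preceq\mu I$ everywhere and $\|w\|,\|\nabla r(0)\|\le D$. Suppose also that the server reads $x_\lambda$ with independent $\mathcal N(0,\sigma^2I)$ noise, where $\sigma>0$. If*

$$\eta\lambda\ge\log\big(16N(2D+1)/\sigma\big),$$

*then every server has worst-case expected error at least $c'N^{-1/d}/\bar\mu$, where $c'>0$ depends only on $\beta$.*

Both corollaries are proved in Supplement E.

## 6 Limitations and Future Work

**Scope of the Upper Bounds.** They use individual uploads and exact gradients, so they do not cover secure aggregation or minibatch noise. SignRect establishes the minimax rate and is not practical in high dimension. Uploading one gradient at the broadcast point avoids all of our lower bounds.

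**Short Local Training.** We do not determine the rate for general finite $\lambda$ with noiseless uploads. It can be faster than $N^{-1/d}$. For $\lambda=2$, adding $\frac q2\|x-w\|^2$ shifts $x_2$ by exactly $\eta^2q\nabla f(w)$, which gives an unbiased gradient estimate from two contacts. We have not optimized the dimension or estimated the gap $c_0$ in Theorem 1(b).

## 7 Conclusion

For fresh, strongly convex clients, the order of a shared rectifier determines whether the optimum can be learned. In the dimensions of Theorem 1, affine terms leave a gap that no server can remove, and quadratic terms remove it. For exact solves, $d\ge3$ and a fixed curvature budget, a diagonal quadratic attains the optimal rate $N^{-1/d}$, and further Taylor terms cannot improve it.

## Supplementary Material

We use two standard facts. If the transcripts under populations $P_\pm$ have total variation distance $\mathrm{TV}$, then

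$$\max_\pm\mathbb E_\pm\|\hat w-w^*_\pm\|\ge\tfrac12\|w_+^*-w_-^*\|\,(1-\mathrm{TV}).\tag{5}$$

Also, if the two upload laws are within total variation $\delta$ for every broadcast, then $\mathrm{TV}\le N\delta$. This follows by coupling the contacts one at a time.

### A. Proof of Theorem 1

It suffices to treat $d=3$ and $d=1634$. In higher dimensions, add $\frac12x_j^2$ to every loss for each further coordinate. Once the upload laws agree, (5) gives the bound on $\mathcal E_1$. Write $h=\nabla r$.

#### Part (a)

Let $\mathcal S$ be the open set of symmetric $3\times3$ matrices with $\beta^{-1}I\prec S\prec I$. For a unit vector $e$ to be chosen, put

$$f_S(x)=\tfrac12x^\top S^{-1}x-e^\top x.$$

With $y=e-h$, the upload is $x=Sy$ and $\hat f=\frac12y^\top x-e^\top x$. It is therefore enough to match the law of $Sy$ for every $y$.

Write $\partial_{jk}=\partial/\partial S_{jk}$ for $j\le k$, and define

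$$\Omega=\partial_{11}\partial_{22}\partial_{33}+\tfrac14\big(\partial_{12}\partial_{13}\partial_{23}-\partial_{11}\partial_{23}^2-\partial_{22}\partial_{13}^2-\partial_{33}\partial_{12}^2\big).$$

For symmetric $T$, we have $\Omega\exp(\operatorname{tr}TS)=\det(T)\exp(\operatorname{tr}TS)$. The matrix $uy^\top+yu^\top$ has rank at most two, so

$$\Omega\exp(\mathrm i\,u^\top Sy)=0\quad\text{for all }u,y.$$

Let $\rho$ be the uniform density on $\mathcal S$ and let $\chi\in C_c^\infty(\mathcal S)$. For small $\delta>0$, both $\rho\pm\delta\,\Omega\chi$ are probability densities. Integration by parts shows that $Sy$ has the same characteristic function under both. It also gives

$$\mathbb E_+\operatorname{tr}S^{-1}-\mathbb E_-\operatorname{tr}S^{-1}=-2\delta\int\chi\;\Omega\operatorname{tr}S^{-1}\,dS.\tag{6}$$

At $sI\in\mathcal S$, the cubic Taylor term of $\operatorname{tr}(sI+E)^{-1}$ is $-s^{-4}\operatorname{tr}E^3$. The only monomial of $\operatorname{tr}E^3$ that $\Omega$ does not annihilate is $6E_{12}E_{13}E_{23}$. Thus $\Omega\operatorname{tr}S^{-1}=-\frac32s^{-4}$ at $sI$.

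Take $\chi\ge0$ nonzero and supported near $sI$. Then (6) is nonzero, so $\mathbb E_+S^{-1}\ne\mathbb E_-S^{-1}$. Choose $e$ so that the optima $(\mathbb E_\pm S^{-1})^{-1}e$ differ.

#### Part (b)

**Step 1: Polynomials describing the upload.** A *type* is a pair $t=(a,\theta)\in[1,\beta]\times[0,1/\beta]$. Define

$$M_k=(1-\eta a)^k,\qquad S_k=\eta\sum_{j<k}M_j,\qquad b_k=(M_k,\,-S_k,\,-\theta M_k)^\top,$$

$$u=\big(M_\lambda,\,-S_\lambda,\,\theta(1-M_\lambda)\big)^\top,\qquad L=\frac a{2\lambda}\sum_{k<\lambda}b_kb_k^\top.$$

Let $\phi_0=1$. Let $\phi_1,\dots,\phi_{15}$ list the three entries of $u$ and the six upper-triangular entries of each of $uu^\top$ and $L$. These are polynomials in $(a,\theta)$. Let $\mathcal V$ be the span of $a$ and all products $\phi_i\phi_j\phi_k$. Then $\dim\mathcal V\le1+\binom{18}3=817$.

We claim that $a\theta\notin\mathcal V$. A polynomial identity on the rectangle of types extends to $\mathbb C^2$. We may therefore substitute $a_0=(1-\omega)/\eta$, where $\omega=\exp(2\pi\mathrm i/\lambda)$. Then

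$$M_k=\omega^k,\qquad S_k=(1-\omega^k)/a_0,\qquad u=(1,0,0)^\top.$$

The entries of $L$ that involve $\theta$ are multiples of $\sum_{k<\lambda}\omega^{2k}$ or of $\sum_{k<\lambda}(\omega^k-\omega^{2k})$. Both sums vanish because $\lambda\ge3$. Every element of $\mathcal V$ is thus independent of $\theta$ at $a=a_0$, whereas $a_0\theta$ is not. This proves the claim.

Point evaluations span the dual of $\mathcal V\oplus\mathbb R\,a\theta$. Hence some signed measure on types $t_1,\dots,t_{818}$ annihilates $\mathcal V$ but not $a\theta$; zero weights are allowed. Since $1\in\mathcal V$, its positive and negative parts have equal mass. Normalizing them gives probability vectors $\pi^\pm$ that agree on $\mathcal V$ and disagree on $a\theta$.

**Step 2: The populations.** List each of the 818 types twice. Draw $\ell\sim\pi^\pm$ and delete both copies of $t_\ell$. Denote the remaining $d=1634$ types by $t(i)=(a(i),\theta(i))$. Let $o_1,\dots,o_d$ be the columns of an independent Haar orthogonal matrix $O$. For a fixed unit vector $e$, set

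$$H=\sum_ia(i)\,o_io_i^\top,\qquad z=\sum_i\theta(i)\,(o_i^\top e)\,o_i,\qquad f(x)=\tfrac12(x-z)^\top H(x-z).$$

These losses satisfy Assumptions 1 and 2. Moreover,

$$\mathbb E_\pm H=\frac2d\sum_l(1-\pi_l^\pm)a_l\,I,\qquad \mathbb E_\pm[Hz]=\frac2d\sum_l(1-\pi^\pm_l)a_l\theta_l\,e.$$

The first expectations agree and the second differ, so the optima differ.

**Step 3: The upload laws.** Let $V=[w,h,e]$. Since $x_{k+1}-z=(I-\eta H)(x_k-z)-\eta h$, we have $o_i^\top(x_k-z)=o_i^\top Vb_k(t(i))$. Therefore

$$x_\lambda=\sum_io_io_i^\top V\,u(t(i)),\qquad \hat f=\sum_io_i^\top V\,L(t(i))\,V^\top o_i.\tag{7}$$

Choose $F\in\mathbb R^{d\times3}$ with orthonormal columns whose span contains $w,h,e$. The law of $(x_\lambda,\hat f)$ is invariant under orthogonal maps of $x_\lambda$ that fix this span pointwise. It is thus determined by the law of $(F^\top x_\lambda,\|x_\lambda\|^2,\hat f)$. By (7) and $V=FF^\top V$, this triple is a fixed linear function of the matrices

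$$W_j=\sum_i\phi_j(t(i))\,F^\top o_io_i^\top F,\qquad 0\le j\le15.$$

The frame $O^\top F$ has the law of $G(G^\top G)^{-1/2}$, where $G$ has independent rows $g_i\sim\mathcal N(0,I_3)$. Thus, jointly in law,

$$W_j=X_0^{-1/2}X_jX_0^{-1/2},\qquad X_j=\sum_i\phi_j(t(i))\,g_ig_i^\top.$$

For small symmetric matrices $T_j$, put $D(t)=\det\big(I_3-\sum_j\phi_j(t)T_j\big)$. Gaussian integration gives one factor $D(t(i))^{-1/2}$ for each row. Since one pair of types was deleted,

$$\mathbb E_\pm\exp\Big(\tfrac12\sum_j\operatorname{tr}T_jX_j\Big)=\frac{\sum_\ell\pi^\pm_\ell D(t_\ell)}{\prod_lD(t_l)}.$$

The polynomial $D$ is cubic in the $\phi_j$, so $D\in\mathcal V$. The two moment generating functions therefore agree near zero. Hence the laws of $(X_j)_j$ agree, and so do the upload laws. □

### B. Proof of Theorem 2

We use only the rectifiers $r_{y,qI}$ with $0\le q\le q_0:=\min\{\mu,1/\eta-\beta\}$, and only the upload $x_\lambda$.

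**Step 1: Identification.** Suppose that $P$ and $P'$ give the same law of $x_\lambda$ for all $(w,y,q)$. By the theorems of Rademacher and Fubini, almost every $w$ has the following property: $H_f=\nabla^2f(w)$ exists almost surely under both populations. Fix such a $w$.

For fixed $q$, write $D_f(y)=x_\lambda-w$. The objective $\varphi$ is $1$-strongly convex and $\eta^{-1}$-smooth. Each local step therefore contracts the distance to its minimizer $x_\infty$ by a factor $1-\eta$. Hence

$$\|D_f(y)\|\ge\eta\|w-x_\infty\|\ge\eta^2\|y-\nabla f(w)\|.\tag{8}$$

At $y=\nabla f(w)$, all iterates equal $w$. The chain rule gives

$$D_f(\nabla f(w)+u)=S(H_f+qI)\,u+o(\|u\|),\qquad S(a)=\eta\sum_{k<\lambda}(1-\eta a)^k.$$

The matrix $S(H_f+qI)$ is positive definite.

Let $\kappa$ be a continuous probability density supported in $B_1$. The upload laws determine

$$\int y\;\mathbb E\big[\delta^{-d}\kappa(D_f(y)/\delta)\big]\,dy.$$

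Exchange the integral and the expectation, and substitute $y=\nabla f(w)+\delta u$. For $\delta\le1$, the new integrand is uniformly bounded, and by (8) it is supported on $\|u\|\le\eta^{-2}$. As $\delta\to0$, dominated convergence gives the limit

$$J_P(q)=\mathbb E_P\left[\frac{\nabla f(w)}{\det S(H_f+qI)}\right].$$

Thus $J_P=J_{P'}$ on $[0,q_0]$.

Both functions are holomorphic in $q$ outside the horizontal segments $\zeta-[1,\beta]$, where $\zeta$ ranges over the finitely many roots of $S$. The complement of these segments is connected and contains $[0,q_0]$. So $J_P=J_{P'}$ throughout it.

As $q\to\infty$, we have $S(q)^d/\det S(H_f+qI)\to1$ uniformly in $f$. Hence $\nabla\Gamma_P(w)=\nabla\Gamma_{P'}(w)$. By continuity this holds for all $w$, and the optima coincide.

**Step 2: Uniformity.** Additive constants do not affect $x_\lambda$, so normalize $f(0)=0$. By Arzelà–Ascoli, the class of losses is compact and metrizable under locally uniform convergence of gradients. The set of populations is then compact and metrizable under weak convergence. The map $P\mapsto w_P^*$ is continuous, because $\|w_{P'}^*-w_P^*\|\le\|\nabla\Gamma_{P'}(w_P^*)\|$.

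Enumerate as $\Phi_1(P),\Phi_2(P),\dots$ the expectations of $\cos(u^\top x_\lambda)$ and $\sin(u^\top x_\lambda)$ for rational $u,w,y$ and rational $q\in[0,q_0]$. Each $\Phi_j$ is continuous. Together they determine the upload laws, and hence $w_P^*$ by Step 1.

Fix $\varepsilon>0$. The pairs $(P,P')$ with $\|w_P^*-w_{P'}^*\|\ge\varepsilon$ form a compact set. It is covered by the increasing open sets

$$\Big\{(P,P'):\max_{j\le k}|\Phi_j(P)-\Phi_j(P')|>2/k\Big\},$$

so a single $k$ suffices.

Estimate each of $\Phi_1,\dots,\Phi_k$ from $\lfloor N/k\rfloor$ contacts. From a fixed countable dense set of populations, take the first that matches all estimates within $1/k$, and output its optimum. Output $0$ if there is none.

By Chebyshev's inequality, all estimation errors are below $1/k$ with probability tending to one, uniformly in $P$. On that event a match exists and the error is below $\varepsilon$. The error never exceeds $2$, so $\limsup_N\mathcal E_2(N)\le\varepsilon$. □

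### C. Proof of Theorem 3

**Step 1: The kernel.** The field $K$ is Lipschitz, radial and compactly supported, so $K=\nabla\psi$ for a compactly supported $\psi$. We have $\operatorname{div}z=d$, and $\operatorname{div}(z\|z\|^{-d})=0$ away from zero. Hence $\Delta\psi=U_\epsilon-U_R$.

The almost-everywhere Hessian of $f$ is also its distributional Hessian, since $\nabla f$ is Lipschitz. Thus $K*\Delta f=\Delta\psi*\nabla f$, which is (4). Polar coordinates give, for $d\ge3$,

$$\int\|K\|^2\le\frac{\epsilon^{2-d}}{d\,v_d}\Big(\frac1{d+2}+\frac1{d-2}\Big)\le\frac{4\epsilon^{2-d}}{d^2v_d}.\tag{9}$$

**Step 2: The mean.** Condition on $w\in B_1$, the loss $f$, and $s,k$. The map $x\mapsto\nabla f(x)+Q(x-w)$ is a bi-Lipschitz bijection of $\mathbb R^d$, and the upload is the preimage of $y$.

On $w+B_R$, we have $\|\nabla f(x)\|\le1+2\beta$ and $\|Q(x-w)\|\le1$. This ball is therefore mapped into $B_Y$. By change of variables, the upload has density

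$$\frac{\det(\nabla^2f(x)+Q)}{v_dY^d}\quad\text{almost everywhere on }w+B_R.\tag{10}$$

The same holds for $x'$ with $Q^{(k)}$. Both estimators vanish when their upload lies outside this ball. Averaging over $s$ and $k$ with Proposition 1 gives

$$\mathbb E[Z\mid w]=\mathbb E_f\,(U_R*\nabla f)(w),\qquad\mathbb E[Z'\mid w]=\mathbb E_f\,(K*\Delta f)(w).$$

By (4), $\mathbb E[Z+Z'\mid w]=(U_\epsilon*\nabla\Gamma_P)(w)$. This is within $\beta\epsilon$ of $\nabla\Gamma_P(w)$.

**Step 3: The second moment.** Put $\underline\mu=\min\{1,\mu\}=\mu R$. Since $Y\ge4$ and $d\ge3$,

$$2\|Z\|^2\le2Y^2(2Y/\underline\mu)^{2d}\le A^d.$$

Hadamard's inequality gives $\det(\nabla^2f+Q^{(k)})\le\beta(\beta+\mu)^{d-1}$. By (9) and (10),

$$2\,\mathbb E\|Z'\|^2\le8\beta Y^d\Big(\frac{4(\beta+\mu)}{\mu^2}\Big)^{d-1}\epsilon^{2-d}\le A^d\bar\mu^{1-d}\epsilon^{2-d}.$$

The last step uses $4(\beta+\mu)/\mu^2\le2Y/(\bar\mu\underline\mu^2)$.

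If $\epsilon=A\tau$, the right side equals $NA^2\tau^2$. Otherwise $\epsilon=R$ and $Z'=0$. In both cases,

$$\mathbb E\|Z+Z'\|^2\le M^2:=A^d+NA^2\tau^2.$$

**Step 4: The iteration.** Let $e_t=\mathbb E\|w^t-w_P^*\|^2$ and $\gamma_t=2/(t+1)$. Strong convexity and Step 2 give

$$2\big\langle\mathbb E[Z+Z'\mid w],\,w-w_P^*\big\rangle\ge\|w-w_P^*\|^2-\beta^2\epsilon^2.$$

Projection onto $B_1$ does not increase the distance to $w_P^*$, so

$$e_{t+1}\le(1-\gamma_t)e_t+\gamma_t\beta^2\epsilon^2+\gamma_t^2M^2.$$

Multiply by $t(t+1)$ and sum over $t\le T$. For $N\ge2$, using $T+1\ge N/2$,

$$e_{T+1}\le\beta^2\epsilon^2+\frac{4M^2}{T+1}\le(\beta^2+8)A^2\tau^2+\frac{8A^d}N.$$

Taking square roots proves the first bound, which is trivial for $N=1$.

For the second bound, note that $\tau\le N^{-1/d}$. If $N\ge A^d$, then $(A^d/N)^{1/2}\le AN^{-1/d}$. If $N<A^d$, the output $0$ has error at most $1\le AN^{-1/d}$. □

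### D. Proof of Theorem 4

**The sampling term.** Let $f(x)=\frac12\|x\|^2-sx_1$, where $s\in\{-1,1\}$ has mean $\pm\theta$ and $\theta=1/(4\sqrt N)$. The optima are $2\theta$ apart. The Kullback–Leibler divergence between $N$ complete samples is

$$N\theta\log\frac{1+\theta}{1-\theta}\le\frac3{16}.$$

Pinsker's inequality and (5) give an error of at least $1/(8\sqrt N)$.

**The hard pair.** Fix a smooth function $\chi$ with $\chi(0)=1$ that vanishes on $[1,\infty)$. For a radius $\epsilon\le1$ to be chosen, let

$$b(x)=\delta\epsilon\,x_1\,\chi(\|x\|^2/\epsilon^2).$$

For some $\delta>0$ depending only on $\beta$, in every dimension,

$$|b|\le\epsilon^2/4,\qquad\|\nabla b\|\le\epsilon/4,\qquad\|\nabla^2b\|\le\tfrac12\min\{1,\beta-1\}.$$

Let $a=(1+\beta)/2$. Let $\nu$ be uniform on $[0,1]$, and let $\xi$ be independent with density

$$p(\xi)=p_0\,(1-2\|\xi\|)_+,\qquad p_0=(d+1)2^d/v_d.$$

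Define $P_\pm$ by

$$f^\pm(x)=\tfrac a2\|x\|^2-\xi^\top x\pm b(x)+\nu.$$

Assumptions 1 and 2 hold, and $\Gamma_\pm(x)=\frac a2\|x\|^2\pm b(x)$. Since $b$ is odd, $w_-^*=-w_+^*$. Since $\|\nabla\Gamma_+(0)\|=\delta\epsilon$,

$$\|w_+^*-w_-^*\|\ge2\delta\epsilon/\beta.\tag{11}$$

Put $\Lambda=\beta+\mu$, so that $\Lambda\le(\beta+1)\bar\mu$.

**Part (a).** Fix an admissible $r$. The minimizer solves $\xi=ax+\nabla r(x)\pm\nabla b(x)$. The right side is the gradient of a strongly convex $C^2$ function, hence a $C^1$ diffeomorphism of $\mathbb R^d$. The minimizer therefore has density

$$\rho_\pm(x)=p\big(ax+\nabla r(x)\pm\nabla b(x)\big)\det\big(aI+\nabla^2r(x)\pm\nabla^2b(x)\big).$$

The two densities agree outside $B_\epsilon$. Inside it, the arguments of $p$ differ by at most $\epsilon/2$, so the values of $p$ differ by at most $p_0\epsilon$. The two matrices have norm at most $\Lambda$ and differ by at most $1$ in norm. Exchanging their columns one at a time shows that their determinants differ by at most $d\Lambda^{d-1}$.

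Given $x$, the vector $\xi$ is determined, and $f^\pm(x)$ is uniform on an interval of length one. The two intervals are shifted by $2|b(x)-x^\top\nabla b(x)|$. This shift is at most $\epsilon^2$ and vanishes outside $B_\epsilon$.

If $\epsilon\Lambda\le1$, the total variation between the upload laws is thus at most

$$v_d\epsilon^dp_0\big(\epsilon\Lambda^d+d\Lambda^{d-1}+\epsilon^2\Lambda^d\big)\le(d+1)(d+2)(2\epsilon)^d\Lambda^{d-1}\le(6\epsilon)^d\Lambda^{d-1}.$$

Suppose that $N\ge\Lambda$, and take $\epsilon=\frac1{12}(N\Lambda^{d-1})^{-1/d}$. Then $\epsilon\Lambda\le1$ and $\mathrm{TV}\le1/2$. By (5) and (11), the error is at least

$$\frac{\delta\epsilon}{2\beta}\ge\frac{\delta\tau}{24\beta(\beta+1)}.$$

If $N<\Lambda$, then $\tau\le(\beta+1)/N$, and the sampling term dominates. Combining the two lower bounds proves (a).

**Part (b).** Couple the populations by using the same $(\xi,\nu)$. If either $f^++r$ or $f^-+r$ has a minimizer in $B_\epsilon$, stationarity gives

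$$\|\xi-\nabla r(0)\|\le(a+\mu+\tfrac14)\epsilon\le2\Lambda\epsilon.$$

This event has probability at most $p_0v_d(2\Lambda\epsilon)^d\le(8\Lambda\epsilon)^d$.

Otherwise, all minimizers of both objectives lie in the open complement of $B_\epsilon$, where the losses coincide. The two sets of minimizers are then equal. The uploads, including all derivatives, are identical.

Take $\epsilon=N^{-1/d}/(16\Lambda)$. Then $\mathrm{TV}\le1/2$, and (5) and (11) finish the proof. □

### E. Proofs of the Corollaries

**Corollary 1.** Define a fresh-client server that simulates the method and its sampling of client indices. It outputs $0$ if an index repeats, which has probability at most $N^2/n$ and causes error at most $1$.

Given $P$, draw a federation of $n$ independent losses from it. Couple the two executions so that they agree until a repeat. The federation's optimum $w_n^*$ satisfies

$$\mathbb E\|w_n^*-w_P^*\|\le\mathbb E\Big\|\frac1n\sum_i\nabla f_i(w_P^*)\Big\|\le\frac{1+\beta}{\sqrt n}.$$

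Thus $\mathcal E_p(N)$ is at most the method's worst-case error plus $N^2/n+(1+\beta)/\sqrt n$. □

**Corollary 2.** Use the pair from Theorem 4(b), whose proof allows any law for $\nu$. The exact minimizer satisfies $\|x_\infty\|\le D+1$, and

$$\|x_k-x_\infty\|\le e^{-\eta k}(2D+1).$$

All iterates therefore lie in $B_{3D+2}$, on which $|f^\pm-\nu|\le F$ for some $F=F(D,\beta)$. Take $\nu$ uniform on $[0,32NF]$.

Condition on $\xi$. Replacing $x_\lambda$ by $x_\infty$ changes the law of the noisy reading by at most $\|x_\lambda-x_\infty\|/\sigma\le1/(16N)$ in total variation. Replacing $\hat f$ by $f(x_\infty)$ shifts an independent uniform variable by at most $2F$, which costs at most another $1/(16N)$.

Under each population, the transcript is thus within $1/8$ of a transcript that can be simulated from exact solves. Those two transcripts are within $1/2$ of each other, by the proof of Theorem 4(b). Hence $\mathrm{TV}\le3/4$, and (5) and (11) give the claim. □
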